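# Three Orders of the Taylor Expansion Determine the Reinforcement Learning Objective

Claude

*Autonomous unpublished manuscript*

## Abstract

Taylor expansion policy optimization approximates the RL objective, inside a trust region, by the first $K$ terms of its expansion at a behavior policy. We ask from which order on the terms carry no new information. For every finite discounted MDP and almost every behavior policy, we show that the first **three** terms determine the improvement of every other policy exactly, however distant it is. This improvement can be computed from them in polynomially many arithmetic operations. Two terms can fail to determine even the optimal policy, on an open set of behavior policies. At exceptional behavior policies, the worst-case number of terms is exactly $n+1$, where $n$ is the number of states with a choice of action.

## 1. Introduction

Many policy optimization algorithms replace the objective $J(\pi)$ by a local surrogate built at a behavior policy $\mu$ (Kakade & Langford, 2002; Schulman et al., 2015). Tang, Valko and Munos (2020) identified the usual surrogate as the first term of a series $J(\pi)-J(\mu)=\sum_k L_k(\pi,\mu)$ and proposed to keep $K$ terms. Their error bound shrinks with $K$ without reaching zero, and it requires $\|\pi-\mu\|_1<(1-\gamma)/\gamma$.

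That bound concerns the *sum* of the first $K$ terms. We study the *information* in them: is there an order after which every term is a function of the earlier ones?

For intuition, suppose that the policy changes at one state, by an amount $s$. The improvement then has the form
$$\frac{gs}{1-bs}=gs+gb\,s^2+gb^2s^3+\cdots.$$
When $gb\neq0$, no truncation is exact, and the series diverges for $|bs|>1$. Yet two terms reveal $g$ and $b$, and so the whole function. With $n$ states, the objective is a rational function of degree at most $n$, and counting degrees shows that $2n$ orders suffice. We show that three almost always do, whatever the number of states, the discount or the structure of the MDP.

Section 2 computes what the first three orders reveal. Section 3 shows that they determine the objective, and gives an algorithm and a stability bound. Section 4 shows that three is optimal and settles the worst case. Section 5 gives examples that delimit the result, and Section 6 discusses earlier work.

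## 2. Taylor expansion in normalized coordinates

Consider an MDP with finite state space $\mathcal X$, finite action sets of size at most $|\mathcal A|$, transitions $p$, rewards $r$, discount $\gamma\in(0,1)$ and initial distribution $\nu$. The objective is $J(\pi)=\nu^\top V^\pi$. States with at least two actions are *decision states*, numbered $1,\dots,n$. As in Tang et al. (2020), behavior policies always have full support.

The term $L_k(\pi,\mu)$ is the part of the Taylor series of $J$ that is homogeneous of degree $k$ in $\pi-\mu$. We regard it as a polynomial in $\pi$, so knowing $L_k$ means knowing the $k$-th derivative of $J$ at $\mu$.

**Definition 1.** We say that *$K$ orders determine the objective at $\mu$* if every MDP with the same decision states, the same actions there, and the same $L_1,\dots,L_K$ at $\mu$ has an objective $J'$ with
$$J'(\pi)-J'(\mu)=J(\pi)-J(\mu)\quad\text{for all }\pi .$$

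The competing MDP is otherwise arbitrary. Its discount, initial distribution and remaining states may all differ.

### 2.1 One coordinate per state

Fix a direction $u$ with $\sum_a u(x,a)=0$. For $s\in\mathbb R^n$, let $\mu_s(a|x)=\mu(a|x)+s_xu(x,a)$ and $S=\operatorname{diag}(s)$. Any $\pi$ is reached by taking $u=\pi-\mu$ and $s=\mathbf 1$.

Let $P_\mu$ be the state transition matrix and $N=(I-\gamma P_\mu)^{-1}$. For decision states $x,y$, define
$$d_x=(\nu^\top N)_x,\qquad \alpha_x=\sum_a u(x,a)Q^\mu(x,a),\qquad G_{xy}=\gamma\sum_{a,x'}u(x,a)\,p(x'|x,a)\,N_{x'y}.$$
The next statement is a form of the performance difference lemma.

**Proposition 1** (proved in Appendix A). *If $\mu_s$ is a policy, then $I-SG$ is invertible and*
$$F(s)\triangleq J(\mu_s)-J(\mu)=d^\top(I-SG)^{-1}S\alpha.\tag{1}$$
*Computed at $\mu_s$ in place of $\mu$, the three quantities above are*
$$d(s)^\top=d^\top(I-SG)^{-1},\quad G(s)=G(I-SG)^{-1},\quad \alpha(s)=(I-GS)^{-1}\alpha.\tag{2}$$

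We also need a converse. Call an MDP *fully connected* if it consists of decision states and one absorbing zero-reward state, starts in the decision states, and gives positive probability to every transition out of a decision state.

**Proposition 2** (proved in Appendix A). *Let $g\in\mathbb R^n$, and let $B$ be an $n\times n$ matrix with $|B_{xy}|\le\gamma/(4n)$. There is a fully connected MDP with actions $\pm1$ in which, for uniform $\mu$ and $u(x,a)=a/2$,*
$$G=B,\qquad F(s)=\mathbf 1^\top(I-SB)^{-1}Sg,\qquad s\in[-1,1]^n .$$

### 2.2 What the first three orders reveal

Let $g_x=d_x\alpha_x$ be the entries of the gradient of $F$ at $0$, and suppose for now that none vanishes. Put
$$z_x=g_xs_x,\qquad Z=\operatorname{diag}(z),\qquad M_{xy}=\frac{G_{xy}}{\alpha_xd_y}.$$
Then $F=\mathbf 1^\top(I-ZM)^{-1}z$. Write $M=H+W$ with $H$ symmetric and $W$ skew-symmetric. The first three terms are
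$$L_1=\mathbf 1^\top z,\qquad L_2=z^\top Hz,\qquad L_3=\sum_y z_y\big[(Hz)_y^2-(Wz)_y^2\big].\tag{3}$$
Call a matrix $M'=H'+W'$ *admissible* if it gives the same polynomials in Eq. 3.

**Proposition 3** (proved in Appendix A). *$M'$ is admissible if and only if $H'=H$ and, for all $i,j,k$,*
$$(W'_{ij})^2=W_{ij}^2,\qquad (W'_{ij}+W'_{jk}+W'_{ki})^2=(W_{ij}+W_{jk}+W_{ki})^2.\tag{4}$$

**Interpretation.** The entry $M_{xy}$ measures how a change at $x$ affects the gain available at $y$. The second order sees $M_{xy}+M_{yx}$, and so cannot tell which state acts on which. The third order recovers the asymmetry up to signs.

In general these signs cannot be resolved. In a combination lock, $J$ is proportional to a product of $n$ action probabilities, and $M_{ij}=\mathbb 1\{i<j\}/J(\mu)$. All $n!$ reorderings of the states are admissible, at every $\mu$. We must therefore show that the wrong signs still give the right objective.

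## 3. Recovering the objective from three orders

### 3.1 Exact determination

The quantities above are rational functions of $(\mu,u)$. Let $\Lambda$ be the set of decision states at which $g_x$ is not identically zero. The objective does not depend on the policy outside $\Lambda$, and we form $g$ and $M$ on $\Lambda$ only.

**Definition 2.** A pair $(\mu,u)$ is *regular* if $g_x\ne0$ for all $x\in\Lambda$, and every equality $W_{ik}=W_{jk}$ that holds at $(\mu,u)$ is an identity of rational functions. A policy $\mu$ is *regular* if $(\mu,u)$ is regular for some $u$.

Taking $k=j$ covers the equalities $W_{ij}=0$. Regularity allows all coincidences that the structure of the MDP forces.

**Theorem 1** (proved in Appendix B). *In every MDP, the non-regular policies lie in the zero set of a nonzero polynomial. At every regular $\mu$, three orders determine the objective. Moreover, $(\mu,\pi-\mu)$ is then regular for almost every $\pi$, and for such $\pi$ every admissible matrix $M'$ gives*
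$$J(\pi)-J(\mu)=\mathbf 1^\top\big(I-\operatorname{diag}(g)M'\big)^{-1}g.\tag{5}$$

In particular, $L_4,L_5,\dots$ are determined by $L_1,L_2,L_3$. No trust region is involved.

**Idea of the proof.** As the base point moves to $\mu_s$, the pair $(g,M)$ obeys a closed system of differential equations. With $\partial_k=\partial/\partial s_k$,
$$\partial_kg_i=g_ig_k(M_{ik}+M_{ki}),\qquad \partial_kM_{ij}=g_k\big(M_{ik}M_{kj}-M_{ij}M_{ik}-M_{ij}M_{kj}\big).\tag{6}$$
Each equation involves at most three states. We check on triples that an admissible change of signs turns the true solution into another solution with the same $g$. Uniqueness of solutions then shows that every admissible matrix generates the same gradient field.

### 3.2 Computing the objective

Eq. 4 is a system of sign constraints on the whole matrix. We avoid solving it globally by moving the base point one state at a time. Each move needs only $4\times4$ matrices.

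> **Algorithm 1: Exact evaluation from three orders**
>
> **Require:** $L_1,L_2,L_3$ at $\mu$ and a target $\pi$.
>
> Set $u=\pi-\mu$, $v=0$ and $\Phi(s)=\sum_{k\le3}L_k(\mu_s,\mu)$.
>
> **For** each state $l\in\Lambda$, that is, each state occurring in $L_1$:
> 1. For each $T\subseteq\Lambda$ with $|T|\le3$, set to zero the variables of $\Phi$ outside $T\cup\{l\}$. Find an admissible matrix $M'$ for the result by trying at most $2^6$ sign patterns. Let $F_T=\mathbf 1^\top(I-ZM')^{-1}z$.
> 2. Add $F_\emptyset(e_l)$ to $v$.
> 3. Replace $\Phi$ by the cubic whose monomials supported on $T$ agree with those of $F_T(e_l+s)-F_T(e_l)$, for every $T$.
>
> **Return** $v$.

We count exact real operations, including square roots, comparisons and uniform random draws.

**Theorem 2** (proved in Appendix C). *Let $\mu$ be regular.*

1. *For almost every $\pi$, Algorithm 1 returns $J(\pi)-J(\mu)$ in $O(n^4+n^3|\mathcal A|^3)$ operations.*
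2. *For every $\pi$, this difference is obtained with probability one from $2n+1$ randomized calls.*
3. *Given also $\gamma$ and a reward bound $R_{\max}$, an $\varepsilon$-optimal policy is obtained with probability one in $\operatorname{poly}\big(n,|\mathcal A|,\tfrac1{1-\gamma},\log(2+R_{\max}/\varepsilon)\big)$ operations.*

Thus one exact third-order query at a random policy is enough to solve any finite MDP.

**Inexact coefficients.** The reconstruction is also continuous in the data.

**Theorem 3** (proved in Appendix D). *Let $\mu$ be regular and $\Lambda=\{1,\dots,n\}$. There are $c,\eta_0>0$, depending on the MDP and $\mu$, with the following property. Suppose that another MDP has the same states, actions and discount, and matches $J(\mu)$ and the coefficients of $L_1,L_2,L_3$ to within $\eta\le\eta_0$. Then $\sup_\pi|J'(\pi)-J(\pi)|\le c\sqrt\eta$.*

## 4. How many orders are necessary?

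### 4.1 Two orders are not enough

The algorithm TayPO-2 of Tang et al. (2020) uses $L_1$ and $L_2$. No way of combining these two terms recovers the objective in general, even if $Q^\mu$ and $P_\mu$ are also supplied.

**Theorem 4** (proved in Appendix E). *Consider a fully connected MDP with $n\ge2$, and any $\mu$ whose advantage $A^\mu(x,\cdot)$ is nonzero at each decision state. There is an $\binom n2$-parameter family of MDPs with the same $P_\mu$, $Q^\mu$, $J(\mu)$, $L_1$ and $L_2$, all but finitely many of which have a different objective.*

*Moreover, for every $\gamma$ there are an MDP with $n=3$ and a nonempty open set of $\mu$ such that, at each of these $\mu$, some member of the family shares no optimal deterministic policy with the original MDP.*

### 4.2 Exceptional behavior policies

**Theorem 5** (proved in Appendix F). *In every MDP and at every full-support $\mu$, $n+1$ orders determine the objective. For every $n\ge1$ and $\gamma$, there are an MDP and a full-support $\mu$ at which $n$ orders do not.*

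## 5. Examples

**A nonzero gradient cannot replace regularity.** Let $n\ge4$, and apply Proposition 2 with $g=\mathbf 1$. Let $B$ be $b=\gamma/(4n)$ times the adjacency matrix of
$$1\to2\leftrightarrow3\leftrightarrow\cdots\leftrightarrow n-1\to n,$$
and obtain $B'$ by reversing the first edge. Both objectives are sums over walks.

The walks that avoid $1$ are the same in both graphs. Reversal matches the walks of $B$ that contain $1$ and avoid $n$ with the walks of $B'$ that contain $1$. Only the walks from $1$ to $n$ remain, so $F-F'=b^{n-1}s_1\cdots s_n+\cdots$. The objectives agree through order $n-1$, although every entry of the gradient equals one.

**Full observability is needed.** Consider $n$ successive binary decisions and a hidden sign, initially $+1$. For any given $\mu$, let step $i$ multiply the sign by a random sign with conditional mean $\mathbb 1\{a_i=1\}-\mu(1|i)$. Pay the final sign as the reward. A policy that observes only $i$ earns
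$$\gamma^n\prod_i\big(\pi(1|i)-\mu(1|i)\big).$$
This agrees with the zero objective through order $n-1$. So once two states may share an observation, no fixed order determines the zero objective, at any $\mu$.

## 6. Discussion and conclusion

Series expansions of the performance of a Markov chain appear in Cao (1998), and the terms $L_k$ studied here are those of Tang et al. (2020). Müller and Montúfar (2022) bound the rational degree of $J$. Their bound implies that $2n$ orders suffice, which Theorem 5 lowers to the optimal $n+1$.

The closest work is arXiv:2612.49488, which already separates worst-case from generic local information. In a finite-horizon setting, it finds that identifying optimal decisions can require order equal to the horizon. It also finds that second-order information suffices at almost every reference policy, though not with uniform stability. Its reconstruction divides a mixed second derivative by a gradient entry. In our notation, such a division recovers $M_{xy}$ when $M_{yx}$ is known to vanish, as it does when states are visited in a known order. Theorem 4 shows that generic second-order sufficiency fails for general discounted MDPs. Theorem 1 shows that one more order restores it in all of them.

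The denominator of Eq. 1 generates the principal minors of $G$. Aravind et al. (2026) show that, for the irreducible blocks of a matrix that has been randomly shifted on the diagonal and inverted, the principal minors of size at most four determine all the others. Our generic base point plays the role of their shift. Since $L_k$ has degree $k-1$ in $G$, a direct use of their theorem would call for five orders, and our proof does not use it.

Two further ingredients have antecedents. The sign argument leading to Eq. 9 is essentially Lemma 15 of Boussaïri and Chergui (2015). The identity $\partial_kG_{ij}=G_{ik}G_{kj}$ behind Eq. 6 has the form of Darboux's classical system for conjugate nets.

These results concern information and exact arithmetic, and they make no claim about sample efficiency. Agarwal et al. (2021) give chains in which all derivatives up to a high order are exponentially small. Theorem 1 shows that, at a generic policy, the obstacle in such chains is numerical precision, because three exact derivatives already identify an optimal policy.

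## A. Derivation of results for the normalized expansion

### A.1 Proof of Proposition 1

Let $E$ be the $|\mathcal X|\times n$ inclusion matrix of the decision states, and let $\Delta_{xx'}=\sum_au(x,a)p(x'|x,a)$. Then
$$P_{\mu_s}=P_\mu+ES\Delta,\qquad G=\gamma\Delta NE,\qquad d^\top=\nu^\top NE.$$
Sylvester's identity gives $\det(I-SG)=\det(I-\gamma P_{\mu_s})/\det(I-\gamma P_\mu)\ne0$.

With $N_s=(I-\gamma P_{\mu_s})^{-1}$, the resolvent identity $N_s=N+\gamma N_sES\Delta N$ gives $N_sE=NE(I-SG)^{-1}$. This yields $d(s)$ and $G(s)$.

The Bellman equations give $V^{\mu_s}-V^\mu=N_sES\alpha$. Multiplying by $\nu^\top$ gives Eq. 1. Multiplying by $\gamma\Delta$ gives $\alpha(s)-\alpha=G(s)S\alpha$, which is the last formula of Eq. 2. ∎

### A.2 Proof of Proposition 2

Let $\nu$ be uniform on the decision states, $P=\frac1{2n}\mathbf 1\mathbf 1^\top$ and $\delta=1/(n(1-\gamma/2))$. Set
$$p(y|x,a)=\frac1{2n}+\frac a\gamma\,[B(I-\gamma P)]_{xy},\qquad r(x,a)=\frac{ag_x}{\delta}.$$
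These probabilities lie in $[\frac1{8n},\frac7{8n}]$. Send the remaining mass to the absorbing state. Under uniform $\mu$, the chain on the decision states is $P$ and $V^\mu=0$. Hence $d=\delta\mathbf 1$, $\alpha=g/\delta$ and $G=B$. ∎

### A.3 Proof of Proposition 3

The quadratic form $L_2$ is equivalent to $H$. Given $H$, the cubic $L_3$ is equivalent to $q(z)=\sum_yz_y(Wz)_y^2$.

In $q$, the coefficient of $z_i^3$ is zero and that of $z_i^2z_j$ is $W_{ij}^2$. For distinct $i,j,k$, put $(w_1,w_2,w_3)=(W_{ij},W_{jk},W_{ki})$. The coefficient of $z_iz_jz_k$ is
$$-2(w_1w_2+w_2w_3+w_3w_1)=w_1^2+w_2^2+w_3^2-(w_1+w_2+w_3)^2.\qquad∎$$

### A.4 Systems

A *system* is any triple $(d,G,\alpha)$ in which $d$ has no zero entry. It need not come from an MDP. We define its $F$, $d(s)$, $G(s)$ and $\alpha(s)$ by Eqs. 1 and 2, and put $\chi(s)=\det(I-SG)$. Expanding Eq. 1,
$$F=\sum_{k\ge1}\ \sum_{x_1,\dots,x_k}d_{x_1}G_{x_1x_2}\cdots G_{x_{k-1}x_k}\alpha_{x_k}\;s_{x_1}\cdots s_{x_k}.\tag{7}$$
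Setting $s_x=0$ outside a set $Y$ gives the *restricted* system $(d_Y,G_{YY},\alpha_Y)$. Its quantities in Eq. 2 are the corresponding blocks of the original ones. We write $\chi_Y$ for its determinant.

Every MDP gives a system. Since $\mu$ has full support, $d_x=0$ means that $x$ is unreachable under every policy, so $G_{yx}=0$ for all reachable $y$. For such $x$, reset $d_x$ to $1$, and reset $\alpha_x$ and row and column $x$ of $G$ to zero. This changes neither $F$ nor the reachable block, and $\chi$ stays nonzero at every policy.

**Lemma 1.** *In any system, with all quantities evaluated at $s$,*
$$\partial_kd_j=d_kG_{kj},\qquad\partial_kG_{ij}=G_{ik}G_{kj},\qquad\partial_k\alpha_i=G_{ik}\alpha_k,\qquad\partial_kF=d_k\alpha_k,$$
$$2\,\partial_kF\;\partial_k\chi=-\chi\;\partial_k^2F.\tag{8}$$
*If $\alpha$ has no zero entry, then Eq. 6 holds near $s=0$.*

*Proof.* For $R=(I-SG)^{-1}$ we have $\partial_kR=Re_ke_k^\top GR$, which gives the first two identities. The third follows in the same way from $(I-GS)^{-1}G=G(s)$. Since $F=d(0)^\top S\alpha(s)$,
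$$\partial_kF=\big(d(0)^\top(I+SG(s))\big)_k\,\alpha_k(s)=d_k(s)\alpha_k(s).$$
It follows that $\partial_k^2F=2G_{kk}\partial_kF$. Jacobi's formula gives $\partial_k\chi=-G_{kk}\chi$, which proves Eq. 8. For Eq. 6, differentiate $g_i=d_i\alpha_i$ and $M_{ij}=G_{ij}/(\alpha_id_j)$. ∎

The *depth* of an index $x$ is the least $k$ such that some sequence $x=x_1,\dots,x_k$ has $G_{x_1x_2}\cdots G_{x_{k-1}x_k}\alpha_{x_k}\ne0$. Call $x$ *live* if its depth is finite. The finite depths that occur form an initial segment of $\{1,\dots,n\}$.

**Lemma 2.** *Deleting the indices that are not live leaves $F$ unchanged. For live $x$, the lowest degree in which $s_x$ occurs in $F$ is the depth of $x$.*

*Proof.* In a nonzero term of Eq. 7 of length $k$, the index in position $i$ has depth at most $k-i+1$. This proves the first claim, and shows that $s_x$ does not occur below its depth.

A shortest sequence from $x$ has depths $k,k-1,\dots,1$. By the same bound, no other ordering of its indices contributes. Its monomial therefore has a nonzero coefficient. ∎

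## B. Proof of Theorem 1

**Lemma 3.** *Consider a system in which $\alpha$ has no zero entry. Suppose that $W_{ik}(0)=W_{jk}(0)$ always implies $W_{ik}(s)\equiv W_{jk}(s)$. Then every admissible $M'$ satisfies*
$$\mathbf 1^\top(I-ZM')^{-1}z=F(s),\qquad\det(I-ZM')=\chi(s).$$

*Proof.* We work near $s=0$. By Proposition 3, $M'_{ij}=H_{ij}(0)+\sigma_{ij}W_{ij}(0)$ for signs $\sigma_{ij}=\sigma_{ji}$. Keep these signs fixed and define
$$\hat M_{ij}(s)=H_{ij}(s)+\sigma_{ij}W_{ij}(s).$$
We claim that $(g,\hat M)$ solves Eq. 6.

The first equation involves only the symmetric part, which is unchanged. Each instance of the second involves only the block on $T=\{i,j,k\}$, and the set of equations on $T$ is invariant under transposing that block. Call a pair $\{x,y\}$ *oriented* if $W_{xy}(0)\ne0$. On all other pairs, $W_{xy}\equiv0$ by hypothesis.

**Case 1: all oriented pairs in $T$ have the same sign $\sigma$.** Then $\hat M_{TT}$ is identically $M_{TT}$ or identically $M_{TT}^\top$, so the equations hold.

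**Case 2: both signs occur.** Then $|T|=3$, and one sign occurs on exactly one oriented pair. Label that pair $\{1,2\}$ and the remaining index $3$. At $s=0$, Eq. 4 reads
$$(W_{12}+W_{23}+W_{31})^2=(W_{12}-W_{23}-W_{31})^2 .$$
Since $W_{12}\ne0$, we get $W_{13}=W_{23}$ at $0$. This value is nonzero, because another oriented pair exists. By hypothesis,
$$W_{13}(s)\equiv W_{23}(s)\ne0.\tag{9}$$

For $x=1,2$, Eq. 6 gives $\partial_3M_{x3}=-g_3M_{x3}^2$ and $\partial_3M_{3x}=-g_3M_{3x}^2$. Hence $\partial_3W_{x3}=-2g_3H_{x3}W_{x3}$. Differentiating Eq. 9 now yields $H_{13}\equiv H_{23}$, and therefore
$$M_{13}\equiv M_{23}\triangleq\beta,\qquad M_{31}\equiv M_{32}\triangleq\beta'.$$

Up to transposition, $\hat M_{TT}$ is $M_{TT}$ with the entries $M_{12}$ and $M_{21}$ exchanged. For a block of this form, the equations on $T$ are:

- $\partial_kM_{ij}=-g_kM_{ij}^2$, for $k\in\{i,j\}$;
- $\partial_kM_{ii}=g_k\big(M_{ik}M_{ki}-M_{ii}(M_{ik}+M_{ki})\big)$, for $k\ne i$;
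- $\partial_3m=g_3\big(\beta\beta'-m(\beta+\beta')\big)$, for both $m=M_{12}$ and $m=M_{21}$;
- $\partial_k\beta=-g_k\beta^2$ and $\partial_k\beta'=-g_k\beta'^2$, for $k=1,2$.

This list is invariant under the exchange, which proves the claim.

Now consider the system $\big(\mathbf 1,\operatorname{diag}(g(0))M',g(0)\big)$. Its function is $F'=\mathbf 1^\top(I-ZM')^{-1}z$. By Lemma 1, it gives a solution of Eq. 6 with the same initial value as $(g,\hat M)$.

Along each ray from $0$, Eq. 6 is an ODE with polynomial right-hand side, so the two solutions coincide. Thus $\nabla F'=\nabla F$, and $F'=F$ because both vanish at $0$. By Eq. 8, the two determinants have the same logarithmic derivatives, and both equal $1$ at $0$. Both identities extend to all $s$ as identities of rational functions. ∎

*Proof of Theorem 1.* For $i,j,k\in\Lambda$, the functions $g_i$ and $g_ig_jg_k(W_{ik}-W_{jk})$ become polynomials in $(\mu,u)$ after multiplication by a power of $\det(I-\gamma P_\mu)$. Let $\Theta$ be the product of those that are not identically zero. A pair is regular exactly when $\Theta(\mu,u)\ne0$.

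A non-regular $\mu$ is therefore a zero of every coefficient of $\Theta$, viewed as a polynomial in $u$. For regular $\mu$, the pair $(\mu,\pi-\mu)$ is regular for almost every $\pi$.

Fix such a $\pi$. The live set of the resulting system is $\Lambda$. By Proposition 1, $W(s)$ is the value of $W$ at $(\mu_s,u)$, so the restriction to $\Lambda$ satisfies the hypothesis of Lemma 3. No nonzero entry of $G$ leads from a non-live index to a live one, so $\chi_\Lambda$ divides $\chi$. Hence $\chi_\Lambda(\mathbf 1)\ne0$, and Lemma 3 at $s=\mathbf 1$ gives Eq. 5.

Now take any competing MDP with the same $L_1,L_2,L_3$. Its function $F'$ agrees with $F$ through degree three. By Lemma 2, its indices of depth one are exactly $\Lambda$, and it has none of depth two. It therefore has none of any larger finite depth, and its live set is $\Lambda$.

On $\Lambda$, the competitor has the same gradient and an admissible normalized matrix. By Eq. 5, the two improvements agree at $\pi$. By continuity, they agree at every policy. ∎

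## C. Proof of Theorem 2

**Part 1.** Number the states of $\Lambda$ in the order processed. Let $u_{\le l}$ be $u$ restricted to the first $l$ of them, and put $\mu^{(l)}=\mu+u_{\le l}$.

Regularity of a pair is an open condition and is unaffected by scaling $u$. So if $(\mu,u)$ is regular, then so is $(\mu+tu_{\le l},tu)$ for small $t\ne0$. The polynomial $u\mapsto\Theta(\mu+u_{\le l},u)$ is therefore nonzero. For almost every $\pi$, all pairs $(\mu^{(l)},u)$ are thus regular.

Suppose that, before step $l$, $\Phi$ is the cubic Taylor polynomial of the improvement at $\mu^{(l-1)}$. The hypothesis of Lemma 3 passes to restrictions. Hence $F_T$ is the exact improvement as a function of the variables in $T\cup\{l\}$, and its determinant is nonzero at $e_l$.

Step 2 therefore adds $J(\mu^{(l)})-J(\mu^{(l-1)})$, and step 3 produces the cubic Taylor polynomial at $\mu^{(l)}$. The increments telescope to $J(\pi)-J(\mu)$. Forming the first $\Phi$ costs $O(n^3|\mathcal A|^3)$. There are $O(n^4)$ pairs $(l,T)$, each of constant cost.

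**Part 2.** Draw a policy $\pi'$ uniformly. Eq. 1 holds at any base policy, and shows that $f(t)=J(\pi+t(\pi'-\pi))-J(\mu)$ is a ratio of polynomials of degree at most $n$. At each $t_j=j/(2n+1)$, $1\le j\le 2n+1$, the argument of $J$ has a density. Part 1 therefore gives $f(t_j)$ almost surely.

Solve the linear equations $q_1(t_j)=f(t_j)q_2(t_j)$ for a nonzero pair of polynomials of degree at most $n$. Any solution has $q_1/q_2=f$, since a polynomial of degree at most $2n$ with $2n+1$ roots vanishes. Cancel common factors and evaluate at $t=0$.

**Part 3.** Consider the MDP in which each chosen action is replaced, with probability $\xi>0$, by a draw from $\mu$. Its policy $\bar\pi$ corresponds to $\pi=(1-\xi)\bar\pi+\xi\mu$, which visits every reachable state.

Part 2 and rational interpolation give the derivative of $J$ at $\pi$ toward action $a$ at state $x$. At a reachable state, this is a positive multiple of $A^\pi(x,a)$, with a factor independent of $a$. We can therefore run exact policy iteration on the reachable part of the modified MDP.

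After $k$ iterations, the suboptimality in the original MDP is at most
$$\frac{2\gamma^kR_{\max}}{1-\gamma}+\frac{2\xi R_{\max}}{(1-\gamma)^2}.$$
The first term is the standard contraction bound, and the second follows from the performance difference lemma. Choose $k$ and $\xi$ to make each at most $\varepsilon/2$. ∎

## D. Proof of Theorem 3

Fix $\pi$ with $(\mu,\pi-\mu)$ regular. For small $\eta$, the competitor's gradient $g'=g+O(\eta)$ has no zero entry. By Appendix A.3, its symmetric part and the squares in Eq. 4 are within $O(\eta)$ of the true ones. Its normalized matrix is therefore within $O(\sqrt\eta)$ of $(H_{ij}+\sigma_{ij}W_{ij})_{ij}$ for some signs $\sigma$.

Each of the finitely many inadmissible sign patterns violates Eq. 4 by a fixed amount. So this pattern is admissible once $\eta$ is small. The right side of Eq. 5 is smooth near each admissible matrix, which gives $|J'(\pi)-J(\pi)|\le c_\pi\sqrt\eta$.

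To make the bound uniform, note that by Cramer's rule
$$\big(J'(\pi)-J(\pi)\big)\det(I-\gamma P_\pi)\det(I-\gamma P'_\pi)$$
is a polynomial in $\pi$ of degree at most $2n$. Both determinants lie in $[(1-\gamma)^{|\mathcal X|},2^{|\mathcal X|}]$.

The policies treated above are dense, so finitely many of them determine every polynomial of that degree. Equivalence of norms bounds the supremum of the polynomial by a constant times its maximum on this finite set. ∎

## E. Proof of Theorem 4

Let $P$ be the block of $P_\mu$ on the decision states, and let $D=\operatorname{diag}(d)$. For a skew-symmetric matrix $C$, define
$$p_C(y|x,a)=p(y|x,a)+\gamma^{-1}A^\mu(x,a)\,[CD(I-\gamma P)]_{xy},$$
$$r_C(x,a)=Q^\mu(x,a)-\gamma\sum_yp_C(y|x,a)V^\mu(y),$$
and send the remaining mass to the absorbing state. This is an MDP for all small $C$.

Since $\sum_a\mu(a|x)A^\mu(x,a)=0$, the matrix $P_\mu$ and the vector $d$ are unchanged. The choice of $r_C$ preserves $Q^\mu$, and hence $J(\mu)$ and $L_1$. The matrix $G$ becomes $G+\operatorname{diag}(\alpha)CD$, so $L_2$ changes by $z^\top Cz=0$.

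Choose $u$ with every $\alpha_x\ne0$. Then $M$ becomes $M+C$. By Proposition 3, $L_3$ is preserved only if $C_{xy}\in\{0,-2W_{xy}\}$ for all $x,y$. This proves the first statement.

For the second, apply Proposition 2 with $b=\gamma/12$, $g=(-b^2/2,\ b^2/2,\ 1)$, $B_{12}=B_{23}=b$ and all other entries zero. Take $C_{12}=-C_{21}=2/b$ and all other entries zero. At uniform $\mu$, the resulting competitor is the MDP of Proposition 2 whose only nonzero entries are $B'_{21}=-b$ and $B'_{23}=b$. The two objectives are
$$F_\kappa(s)=\tfrac{b^2}2(s_2-s_1+bs_1s_2)+s_3(1+bs_2)+\kappa b^2s_1s_2s_3,$$
with $\kappa=1$ for the original and $\kappa=0$ for the competitor.

On $[-1,1]^3$ we have $\partial_3F_\kappa>0$. At $s_3=1$ we have $\partial_2F_\kappa>0$. At $s_2=s_3=1$ we have $\partial_1F_\kappa=b^2\big(\kappa-\frac{1-b}2\big)$. The unique maximizers are therefore $(1,1,1)$ and $(-1,1,1)$.

Now keep the original MDP and $C$ fixed, and vary $\mu$. The competitor depends continuously on $\mu$. Near the uniform policy, its transition probabilities stay positive and its best deterministic policy stays the same. ∎

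## F. Proof of Theorem 5

**Upper bound.** We prove the following by induction on $m$:

> If two systems on $m$ indices have functions that agree through degree $m+1$, then they have the same function, the same live set, and the same determinant on that set.

The theorem follows by taking $u=\pi-\mu$ and $s=\mathbf 1$. The case $m=0$ is trivial.

By Lemma 2 the live sets agree. If some index is not live, delete it and apply the induction hypothesis. Otherwise choose $j$ of depth one, so that $\alpha_j$ and $\alpha'_j$ are nonzero.

*Step 1.* Set $s_j=0$. By induction, the two restricted systems have the same live set $Y$, and $\chi_Y=\chi'_Y$. Let $O$ consist of the indices outside $Y\cup\{j\}$. In both systems $\alpha_O=0$ and $G_{OY}=0$, so
$$\chi|_{s_j=0}=\chi_Y\chi_O.$$

*Step 2.* By Eq. 7, the function $\partial_jF|_{s_j=0,\,s_Y=0}-\partial_jF(0)$ is that of the system $(d_O,G_{OO},\alpha_jG_{Oj})$. Every index of this system is live. Indeed, each index of $O$ is live in the full system, so it must lead to $j$ within $O$.

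The same holds for the primed system, and the two functions agree through degree $m\ge|O|+1$. By induction $\chi_O=\chi'_O$. Hence $\chi=\chi'$ on $s_j=0$.

*Step 3.* Since $\partial_jF(0)\ne0$, Eq. 8 gives the identity of power series
$$\partial_j\chi=-\left.\frac{\chi\,\partial_j^2F}{2\,\partial_jF}\right|_{s_j=0},$$
where we used that $\chi$ is affine in $s_j$. The right sides for the two systems agree through degree $m-1$. The left sides are polynomials of degree at most $m-1$, so they are equal. Thus $\chi=\chi'$.

Finally, $F\chi=d^\top\operatorname{adj}(I-SG)S\alpha$ and $F'\chi$ are polynomials of degree at most $m$ that agree through degree $m+1$. Hence $F=F'$.

**Lower bound.** Apply Proposition 2 with $g=e_n$, $B_{i,i+1}=b=\gamma/(4n)$ for $i<n$, $B_{n1}\in\{0,b\}$ and all other entries zero. Every nonzero term of Eq. 7 ends at $n$. A term that uses the edge $n\to1$ therefore has degree at least $n+1$, and exactly one has degree $n+1$. The two MDPs have the same $L_1,\dots,L_n$ and different $L_{n+1}$. ∎
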